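# THE WORST AFFINE SCALING FOR THE CONJUGATE GRADIENT PATH IN BOUND-CONSTRAINED NONLINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The affine scaling conjugate gradient path is preconditioned by a diagonal matrix which is dictated by the bounds and may be arbitrarily ill-conditioned. We determine how much this can slow the path down. For a convex quadratic model that is bounded below, and for every positive diagonal scaling, $j$ conjugate gradient steps reduce the model at least as much as exact minimization over the worst set of $j$ variables. For a fixed positive definite Hessian and a gradient outside finitely many hyperplanes, this is exactly the worst case over all scalings. It is approached by scalings that turn the path into Gaussian elimination. For a closed convex model, which may include the bounds, we consider exact minimization over the span of all previous scaled subgradients. If the starting point is interior and subspace minima exist, the same guarantee holds after $2j-1$ steps. The number $2j-1$ cannot be lowered, even for smooth strongly convex functions.

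*Mathematics subject classification:* 90C30, 65K05, 65F10.

*Key words:* Conjugate gradient path, Affine scaling, Diagonal preconditioning, Gaussian elimination.

## 1. Introduction

This paper is concerned with the conjugate gradient path that Jia and Zhu [8] use for the problem

$$F(x)=0,\qquad x\in\Omega=\{\,x\mid l\le x\le u\,\},\tag{1.1}$$

where $F$ is a continuously differentiable system of $n$ equations in $n$ unknowns. At an interior point their method forms a quadratic model $\psi(p)=g^Tp+\frac12p^THp$ of the change in $\frac12\|F\|^2$. It then searches along the polygon through the preconditioned conjugate gradient iterates $p_0=0,p_1,p_2,\dots$. The preconditioner comes from the affine scaling of Coleman and Li [4], which Bellavia et al. [1] adapted to (1.1). It multiplies gradients by a diagonal matrix $W$ of distances to the bounds.

This preconditioner is not chosen to speed up the iteration. Every positive diagonal $W$ occurs for some box, so estimates in terms of the condition number of $WH$ give nothing that is uniform in the box. This leads to our question: *how slow can the scaling make the path, and which scaling is the worst?*

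Several earlier results lie close to this question. Van der Sluis [15] and Qu et al. [12] study the best diagonal scaling, measured by the condition number. Knyazev and Lashuk [10] find the worst case for preconditioners that change at every step, under a bound on the condition number. Dikin [5], Stewart [16], and Ben-Tal and Teboulle [2] control weighted least squares solutions uniformly in the weights, and Vavasis and Ye [18] use the limit of widely separated weights. These results concern exact solutions rather than intermediate iterates. Hestenes and Stiefel [7] observed that Gaussian elimination is a conjugate direction method. Rodomanov and Kropotov [14], in their analysis of coordinate descent, computed a determinant-weighted mean of inverse principal submatrices, and their identity is one of our tools. To our knowledge, the worst case of the iterates over all diagonal scalings has not been determined.

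For $T\subseteq\{1,\dots,n\}$ let $\Re^T$ be the space of vectors that vanish outside $T$. For a function $\phi$ and $1\le j\le n$, put

$$m_j(\phi)\overset{\rm def}{=}\max_{|T|=j}\ \inf_{p\in\Re^T}\phi(p).\tag{1.2}$$

This is the value reached by optimizing the least useful $j$ variables. We prove that $\psi(p_j)\le m_j(\psi)$ for every scaling. If $H$ is positive definite and $g$ lies outside finitely many hyperplanes, then, with $H$ and $g$ fixed,

$$\sup_W\ \psi(p_j)=m_j(\psi).\tag{1.3}$$

The path extends to a convex function $\phi$, for instance the model restricted to the box, by minimizing over the span of all previous scaled subgradients. Under Assumption 1 below, which makes this extension well defined, we prove that

$$\phi(p_{2j-1})\le m_j(\phi)\tag{1.4}$$

for every scaling, and that $2j-1$ is the least index for which this is true in general. No smoothness or curvature constant enters. The quadratic bound rests on determinants, while (1.4) rests on a topological fact: any $2j$ mutually orthogonal vectors in $\Re^n$ have a convex combination with at least $j$ zero components. All results concern a single path, in exact arithmetic.

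Section 2 describes the path and its extension. Section 3 treats the quadratic model, including the whole convergence history and the trust region subproblem. Section 4 proves (1.4) and its sharpness. Section 5 gives two small examples.

## 2. Algorithm

In this section we fix a point $x\in{\rm int}(\Omega)$ and omit the index of the outer iteration. Superscripts denote components of vectors. A *scaling* is a matrix $W={\rm diag}\{w_1,\dots,w_n\}$ with all $w_i>0$.

### 2.1. Affine scaling conjugate gradient path

Let $J=F'(x)$ and $g=J^TF(x)$. In [8], $w_i=u^i-x^i$ if $g^i<0$ and $w_i=x^i-l^i$ otherwise, except that $w_i=1$ when the bound in question is infinite. With $D=W^{-1/2}$, the model is

$$\psi(p)=g^Tp+\tfrac12p^THp,\qquad H=J^TJ+DCD.\tag{2.1}$$

Here $C$ is diagonal, with $i$th entry $|g^i|$ if that bound is finite and $0$ otherwise. The box with sides $[x^i-w_i,\,x^i+w_i]$ produces any prescribed scaling.

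The null space of $H$ is contained in that of $J$. Hence

$$H\ \text{is symmetric positive semidefinite},\qquad g\in{\rm range}(H).\tag{2.2}$$

Unless (2.1) is mentioned, $\psi$ denotes any quadratic $g^Tp+\frac12p^THp$ satisfying (2.2). Equivalently, $\psi$ is convex and bounded below.

The $j$th vertex $p_j$ of the path, called $v_{j+1}$ in [8], minimizes $\psi$ over

$$K_j={\rm span}\{Wg,\ (WH)Wg,\ \dots,\ (WH)^{j-1}Wg\}.\tag{2.3}$$

These spaces lie in $W\,{\rm range}(H)$, on which $H$ is positive definite. The iteration therefore does not break down, and it reaches a global minimizer in at most ${\rm rank}(H)$ steps. After that we keep $p_j$ constant.

### 2.2. The path of a convex model

**Assumption 1.** The function $\phi:\Re^n\to\Re\cup\{+\infty\}$ is closed and convex, is finite near $0$, and attains its infimum on every linear subspace.

The following scheme is the scaled form of the greedy first-order method of Drori and Taylor [6]; see also [11].

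**Algorithm 1.**

**Initialization step**

Given $\phi$ and a scaling $W$, set $L_0=\{0\}$ and $j=0$.

**Main step**

1. Find a minimizer $p_j$ of $\phi$ on $L_j$.
2. Choose $r_j\in\partial\phi(p_j)\cap L_j^\perp$.
3. If $r_j=0$, stop, and put $p_i=p_j$ and $r_i=0$ for all $i>j$.
4. Set $L_{j+1}=L_j+{\rm span}\{Wr_j\}$, increase $j$ by one and return to Step 1.

**Remark 2.1.** The vector in Step 2 exists by the sum rule [13, Theorem 23.8], because $0\in L_j$ is interior to the domain of $\phi$. For $\phi=\psi$ we have $L_j=K_j$ until termination, and the algorithm produces the vertices of Section 2.1.

**Remark 2.2.** Assumption 1 holds if $\phi=\psi$ on the box $\theta(l-x)\le p\le\theta(u-x)$, where $0<\theta<1$, and $\phi=+\infty$ elsewhere. All points $x+p_j$ are then strictly feasible. One may also replace $\psi$ by $\|F(x)+Jp\|_1$ or $\|F(x)+Jp\|_\infty$.

### 2.3. Properties of the path

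**Lemma 2.1.** *Under Assumption 1, the iterates of Algorithm 1 satisfy*

$$r_i^TWr_k=0,\qquad i\ne k,\tag{2.4}$$

$$\phi(p_{i+1})\le\phi(p_i),\tag{2.5}$$

$$\phi(p)\ge\phi(p_i)+r_i^Tp,\qquad p\in\Re^n.\tag{2.6}$$

*Proof.* It suffices to consider indices up to termination. For $k<i$ we have $Wr_k\in L_i$, which gives (2.4). The spaces are nested, which gives (2.5). Finally, (2.6) is the subgradient inequality combined with $r_i^Tp_i=0$. □

## 3. Worst-Case Analysis of the Quadratic Model

Throughout this section $p_T$ denotes the minimizer on $\Re^T$ of the function under discussion, whenever it is unique. For $\psi$, and a nonsingular principal submatrix $H_{TT}$, its components in $T$ are $-H_{TT}^{-1}g_T$.

For an ordering $\sigma$ of the variables, write $\sigma[j]=\{\sigma(1),\dots,\sigma(j)\}$. When $H$ is positive definite, $p_{\sigma[1]},\dots,p_{\sigma[n]}$ are the iterates of Gaussian elimination with pivot order $\sigma$, viewed as a conjugate direction method [7].

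Put $w_T=\prod_{i\in T}w_i$, $e_0=1$, and

$$e_j=\sum_{|T|=j}w_T\det H_{TT},\qquad \pi_j(T)=\frac{w_T\det H_{TT}}{e_j}.$$

For $j\le{\rm rank}(H)$ we have $e_j>0$, and $\pi_j$ is a probability distribution on the sets of size $j$. The first lemma is the identity of [14, Lemma 3.3], written in the polynomial form of the Faddeev–LeVerrier expansion. This form shows that the mean of the points $p_T$ is a Krylov vector.

**Lemma 3.1.** *Let (2.2) hold and $1\le j\le{\rm rank}(H)$. Then*

$$\sum_{\pi_j(T)>0}\pi_j(T)\,p_T=-\frac1{e_j}\sum_{i=0}^{j-1}(-1)^ie_{j-1-i}\,(WH)^iWg\ \in K_j.\tag{3.1}$$

*Proof.* Every square matrix $B$ of order $n$ satisfies

$$\det(I+tWB)=\sum_Tt^{|T|}w_T\det B_{TT}.$$

Take $B=H+sga^T$ with an arbitrary vector $a$, and differentiate at $s=0$. For small $t$ this gives

$$t\det(I+tWH)\ a^T(I+tWH)^{-1}Wg=\sum_{T\neq\emptyset}t^{|T|}w_T\,(a_T)^T{\rm adj}(H_{TT})\,g_T.\tag{3.2}$$

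By (2.2) we can write $H=G^TG$ and $g=G^Tb$. It follows that $g_T\in{\rm range}(H_{TT})$, so the terms with singular $H_{TT}$ vanish. In the other terms,

$$(a_T)^T{\rm adj}(H_{TT})\,g_T=-\det(H_{TT})\,a^Tp_T.$$

On the left of (3.2), substitute $\det(I+tWH)=\sum_ke_kt^k$ and expand the inverse in a geometric series. Comparing the coefficients of $t^j$ yields (3.1). □

Next we identify the limit of the path when the distances to the bounds have widely different sizes. We need to exclude elimination steps that make no progress.

**Assumption 2.** The function $\phi:\Re^n\to\Re$ is continuously differentiable and strongly convex, and $\nabla\phi(p_T)^i\ne0$ for every $T$ and every $i\notin T$.

Assumption 2 implies Assumption 1. If $H$ is positive definite, then for $i\notin T$ the number

$$\nabla\psi(p_T)^i=g^i-H_{iT}H_{TT}^{-1}g_T$$

is a nonzero linear form in $g$. Thus $\psi$ satisfies Assumption 2 for all $g$ outside finitely many hyperplanes.

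**Lemma 3.2.** *Let $\phi$ satisfy Assumption 2, let $\sigma$ be an ordering, and let $E_t$ be symmetric positive semidefinite with $E_t\to0$ as $t\to\infty$. Apply Algorithm 1 with*

$$\phi_t(p)=\phi(p)+\tfrac12p^TE_tp,\qquad w_{\sigma(i)}=t^{\,n+1-i}.\tag{3.3}$$

*Then, for $0\le j\le n$, the iterate $p_j$ tends to the minimizer $p_{\sigma[j]}$ of $\phi$ on $\Re^{\sigma[j]}$.*

*Proof.* We may take $\sigma$ to be the identity. We show by induction that, for large $t$,

$$L_j=\{(y,Xy)\mid y\in\Re^j\},\qquad X_{ki}=\mathcal O(t^{\,i-k})\quad(i\le j<k),\tag{3.4}$$

where $X$ depends on $j$ and $t$. This is trivial for $j=0$.

Suppose that (3.4) holds for $j$, so that $X\to0$. The points $p_j$ are bounded because $\phi(p_j)\le\phi_t(p_j)\le\phi(0)$, and their limit points lie in $\Re^{\sigma[j]}$. For each fixed $y$,

$$\phi(p_j)\le\phi_t\big((y,Xy)\big)\to\phi\big((y,0)\big).$$

Hence $p_j\to p_{\sigma[j]}$, and consequently $r_j\to\nabla\phi(p_{\sigma[j]})$.

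Now let $j<n$. Split $r_j=(r',r'')$ and $W={\rm diag}\{W',W''\}$ after the $j$th index. Since $r_j\perp L_j$, we have $r'=-X^Tr''$. Subtracting $(W'r',XW'r')\in L_j$ from $Wr_j$ shows that $L_{j+1}$ is spanned by $L_j$ and $(0,z)$, where

$$z=W''r''+XW'X^Tr''.$$

By (3.4), $X_{ki}w_i=\mathcal O(w_k)$ and $X^Tr''=\mathcal O(1/t)$. Therefore

$$z^k=w_k\big(r_j^k+\mathcal O(1/t)\big),\qquad k>j.$$

By Assumption 2, $r_j^{j+1}$ has a nonzero limit. So $z^{j+1}\neq0$ for large $t$, and $z^k/z^{j+1}=\mathcal O(t^{\,j+1-k})$. It follows that $L_{j+1}$ is the graph of the matrix $\widetilde X$ with entries

$$\widetilde X_{k,j+1}=\frac{z^k}{z^{j+1}},\qquad \widetilde X_{ki}=X_{ki}-X_{j+1,i}\,\frac{z^k}{z^{j+1}}\qquad(i\le j,\ k>j+1).$$

These entries have the orders required in (3.4), and the induction is complete. □

We can now answer the question of Section 1.

**Theorem 3.3.** *Let (2.2) hold and $1\le j\le n$.*

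(1) *For every scaling,*

$$\psi(p_j)\le m_j(\psi).\tag{3.5}$$

(2) *If $\psi$ satisfies Assumption 2, then, with $H$ and $g$ fixed,*

$$\sup_W\psi(p_j)=m_j(\psi)=-\frac12\min_{|T|=j}\ (g_T)^TH_{TT}^{-1}g_T.\tag{3.6}$$

(3) *The bound is also sharp for the model (2.1), in which $H$ depends on the box. Suppose that $\psi_0(p)=g^Tp+\frac12\|Jp\|^2$ satisfies Assumption 2. Then there is a family of finite boxes around $x$ along which both sides of (3.5) tend to $m_j(\psi_0)<0$.*

*Proof.* (1) If $j>{\rm rank}(H)$, then $p_j$ is a global minimizer. Otherwise, since $p_j$ minimizes $\psi$ on $K_j$, Lemma 3.1 and convexity give

$$\psi(p_j)\le\psi\Big(\sum\pi_j(T)p_T\Big)\le\sum\pi_j(T)\,\psi(p_T)\le m_j(\psi).\tag{3.7}$$

(2) Choose $\sigma$ so that $\sigma[j]$ attains the maximum in (1.2). Lemma 3.2 with $E_t=0$ gives $\psi(p_j)\to m_j(\psi)$.

(3) Choose $\sigma$ in the same way for $\psi_0$. Take the boxes centered at $x$ whose half-widths are the $w_i$ of (3.3). The model (2.1) is then $\psi_0(p)+\frac12p^TE_tp$, with $E_t={\rm diag}\{|g^i|/w_i\}\to0$. The left side of (3.5) tends to $m_j(\psi_0)$ by Lemma 3.2, and the right side does so by continuity of the matrix inverse. The limit is negative because Assumption 2, with $T=\emptyset$, says that $g$ has no zero component. □

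**Remark 3.1.** The boxes in part (3) are large only relative to the residual. Multiplying $F(x)$ and all half-widths by $\varepsilon>0$, with $J$ fixed, leaves $H$ unchanged and multiplies every vertex by $\varepsilon$.

**Remark 3.2.** Some condition on $g$ is needed for equality in (3.6). If $g\ne0$ has $j$ zero components, then $m_j(\psi)=0$ and (3.5) carries no information.

The worst sets for different $j$ need not be nested. Nevertheless, elimination is also the worst case for every convex monotone measure of the whole convergence history.

**Theorem 3.4.** *Let $H$ be positive definite, and let $\Phi:\Re^n\to\Re$ be convex and nondecreasing in each argument. Then*

$$\sup_W\Phi\big(\psi(p_1),\dots,\psi(p_n)\big)\le\max_\sigma\Phi\big(\psi(p_{\sigma[1]}),\dots,\psi(p_{\sigma[n]})\big),\tag{3.8}$$

*with equality if $\psi$ satisfies Assumption 2.*

*Proof.* We use a theorem of Borcea, Brändén and Liggett [3, Section 4.3]. Let $\mu$ be a probability distribution on the subsets of $\{1,\dots,n\}$ such that $\sum_T\mu(T)\prod_{i\in T}z_i\ne0$ whenever all ${\rm Im}\,z_i>0$. If the sizes $j-1$ and $j$ both have positive probability, then $\mu$ conditioned on size $j$ stochastically dominates $\mu$ conditioned on size $j-1$. By Strassen's theorem [17], the two conditional laws then have a coupling with $T_{j-1}\subset T_j$.

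Fix $W$ and take $\mu(T)$ proportional to $w_T\det H_{TT}$. With $Z={\rm diag}\{z_i\}$, its generating polynomial is a positive multiple of $\det(H^{-1}+ZW)$. This determinant is nonzero when all ${\rm Im}\,z_i>0$, since

$${\rm Im}\ \xi^*(H^{-1}+ZW)\xi=\sum_iw_i|\xi^i|^2\,{\rm Im}\,z_i>0\qquad\text{for all complex }\xi\ne0.$$

The conditional laws are the $\pi_j$. Composing the couplings as a Markov chain gives a random ordering $\sigma$ such that $\sigma[j]$ has law $\pi_j$ for every $j$. By (3.7),

$$\psi(p_j)\le\mathbb E\,\psi(p_{\sigma[j]}),\qquad j=1,\dots,n.$$

Monotonicity of $\Phi$ and Jensen's inequality give (3.8). Equality under Assumption 2 follows from Lemma 3.2 and the continuity of $\Phi$. □

The comparison also passes to the trust region subproblem from which the path of [8] is derived. For $\Delta>0$, let $\psi_\Delta(p)=\psi(p)$ if $\|Dp\|\le\Delta$, and $\psi_\Delta(p)=+\infty$ otherwise.

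**Corollary 3.5.** *Let (2.2) hold and $1\le j\le n$. For every scaling,*

$$\min_{p\in K_j}\psi_\Delta(p)\le m_j(\psi_\Delta).$$

*If $H$ is positive definite, and the path is stopped at $p_j$ or at the trust region boundary, whichever comes first, then the resulting step $p$ satisfies $\psi(p)\le\frac12m_j(\psi_\Delta)$.*

*Proof.* Slater's condition holds on $K_j$. So there is a multiplier $\lambda\ge0$ such that $\min_{K_j}\psi_\Delta=\min_{K_j}\ell$, where

$$\ell(p)=\psi(p)+\tfrac\lambda2\big(\|Dp\|^2-\Delta^2\big)\le\psi_\Delta(p).$$

Since $W(H+\lambda D^2)=WH+\lambda I$, the quadratics $\ell$ and $\psi$ have the same Krylov spaces. Theorem 3.3 (1), applied to $\ell-\ell(0)$, gives

$$\min_{K_j}\ell\le m_j(\ell)\le m_j(\psi_\Delta).$$

Yuan [20] proved that, for a positive definite model, the truncated conjugate gradient step attains at least half of the optimal decrease in the trust region. Apply this on $K_j$ with the norm $\|D\cdot\|$. The conjugate gradient iterates of this restricted problem are $p_0,\dots,p_j$, so the second claim follows. □

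## 4. Properties of the Path for Convex Models

Lemma 3.1 depends on the linearity of the gradient. In this section we use only the orthogonality (2.4), together with the following lemma.

The dimension count in its proof is that of the topological Radon theorem for maps into polyhedra; see Volovikov and Shchepin [19] and Karasev [9, Theorem 5.2]. Once the map $h$ below is constructed, that theorem could be quoted. We give a direct argument from Brouwer's theorem instead.

**Lemma 4.1.** *Let $1\le j\le n$, and let $r_0,\dots,r_{2j-1}\in\Re^n$ satisfy (2.4) for some scaling $W$. Then some convex combination of these vectors has at least $j$ zero components.*

*Proof.* We may assume that no $r_i$ is zero. Then $U=W^{1/2}[r_0,\dots,r_{2j-1}]$ has nonzero orthogonal columns. Let $\Sigma$ be the simplex of probability vectors in $\Re^{2j}$. Suppose, for a contradiction, that $Uc$ has at most $j-1$ zero components for every $c\in\Sigma$.

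The $j$th smallest of the numbers $|(Uc)^i|$ is then continuous and positive on $\Sigma$, so it is at least some $\delta>0$. Define

$$h(c)^i=\max\big\{-1,\ \min\{1,\ (Uc)^i/\delta\}\big\},\qquad i=1,\dots,n.$$

At most $j-1$ components of $h(c)$ differ from $\pm1$. Hence $h(\Sigma)$ lies in finitely many affine subspaces of dimension $j-1$.

Let $\mathbf 1$ denote the vector of ones, and put

$$V=\{y\in\Re^{2j}\mid \mathbf 1^Ty=0\},\qquad B=\{y\in V\mid\|y\|_1\le2\}.$$

Let $P$ be the orthogonal projector onto $V$. For $y\in B$, with positive and negative parts $y_+,y_-\ge0$, set

$$c_\pm(y)=y_\pm+\frac1{2j}\Big(1-\frac{\|y\|_1}2\Big)\mathbf 1\in\Sigma,\qquad G(y)=PU^T\big[h(c_+(y))-h(c_-(y))\big].$$

The map $G:B\to V$ is continuous. Its image lies in finitely many affine subspaces of dimension at most $2j-2$. Since $\dim V=2j-1$,

$$G(B)\ \text{has empty interior in }V.\tag{4.1}$$

Now let $y\in V$ with $\|y\|_1=2$. Then $c_\pm(y)=y_\pm$ have disjoint supports, so the vectors $z_\pm=Uy_\pm$ are nonzero and orthogonal. We have

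$$y^TG(y)=\sum_{i=1}^n(z_+^i-z_-^i)\big(h(y_+)^i-h(y_-)^i\big).$$

Every term is nonnegative. Two nonzero orthogonal vectors cannot have the same pattern of signs $+,0,-$, and an index where the signs differ contributes a positive term. By compactness, $y^TG(y)\ge\eta>0$ on the boundary of $B$ in $V$.

Take any $a\in V$ with $\|a\|_\infty<\eta/2$. Then $y^T(G(y)-a)>0$ on that boundary. Let $\Pi$ be the Euclidean projection onto $B$. By Brouwer's theorem, the map $y\mapsto\Pi(y-G(y)+a)$ has a fixed point $\bar y\in B$. It satisfies

$$(G(\bar y)-a)^T(y-\bar y)\ge0\qquad\text{for all }y\in B.$$

The choice $y=0$ shows that $\bar y$ is not on the boundary, and therefore $G(\bar y)=a$. Thus $G(B)$ contains a neighborhood of $0$ in $V$, which contradicts (4.1). □

**Theorem 4.2.** *Let Assumption 1 hold and $1\le j\le n$. For every scaling and every choice of minimizers and subgradients in Algorithm 1,*

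$$\phi(p_{2j-1})\le m_j(\phi).\tag{4.2}$$

*If Assumption 2 holds, then*

$$m_j(\phi)\le\sup_W\phi(p_j)\le m_{\lceil j/2\rceil}(\phi).\tag{4.3}$$

*Proof.* By (2.4) and Lemma 4.1, some convex combination $r=\sum_{i=0}^{2j-1}c_ir_i$ vanishes on a set $T$ of size $j$. For $p\in\Re^T$ we have $r^Tp=0$. Averaging (2.6) and using (2.5), we obtain

$$\phi(p)\ge\sum_{i=0}^{2j-1}c_i\,\phi(p_i)\ge\phi(p_{2j-1}).$$

This proves (4.2). The right inequality in (4.3) follows because $2\lceil j/2\rceil-1\le j$. The left one follows from Lemma 3.2. □

It remains to show that the gap between $j$ and $2j-1$ is real. We first show that Lemma 4.1 fails with one vector fewer.

**Lemma 4.3.** *Let $N=2j-1\le n$. There are orthonormal vectors $q_0,\dots,q_{N-1}\in\Re^n$ all of whose convex combinations have at most $j-1$ zero components.*

*Proof.* First let $n=N$. Let $\mathcal T$ be the $N$-dimensional space of real trigonometric polynomials of degree at most $j-1$, and put $\theta_k=2\pi k/N$. For $\rho\in\mathcal T$, the degree of $\rho^2$ is less than $N$. Hence

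$$\sum_{k=0}^{N-1}\rho(\theta_k)^2=\frac N{2\pi}\int_0^{2\pi}\rho(s)^2\,ds=\sum_{k=0}^{N-1}\rho\Big(\theta_k+\frac\pi N\Big)^2.$$

So an orthogonal matrix $Q$ maps the values of $\rho$ at the nodes $\theta_k$ to its values at the midpoints $\theta_k+\pi/N$. We take the $q_k$ to be its columns.

Suppose that $c\ge0$ and that $Qc$ has $j$ zero components. Let $\rho\in\mathcal T$ have nodal values $c$. List $j$ midpoints at which $\rho$ vanishes, together with the nodes immediately before them, as $s_1<\dots<s_{2j}$ in $[0,2\pi)$. Then $\rho(s_i)\ge0$ for odd $i$, and $\rho(s_i)=0$ for even $i$.

Since $\dim\mathcal T=2j-1$, there is a nontrivial relation $\sum_i\alpha_i\tau(s_i)=0$ valid for all $\tau\in\mathcal T$. A nonzero element of $\mathcal T$ has at most $2j-2$ zeros in a period. So any $2j-1$ of the evaluations are independent, and every $\alpha_i$ is nonzero. For $1\le i<2j$, the function

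$$\tau(s)=\prod_{k\ne i,\,i+1}\sin\frac{s-s_k}2$$

belongs to $\mathcal T$ and has the same nonzero sign at $s_i$ and $s_{i+1}$. Thus $\alpha_i\alpha_{i+1}<0$, and all $\alpha_i$ with odd $i$ have one sign. Applying the relation to $\rho$ shows that $\rho$ vanishes at all $2j$ points. Hence $\rho=0$ and $c=0$, as required.

For $n>N$, append $n-N$ rows equal to $\eta\mathbf 1^T$ to $Q$, where $\eta>0$, and multiply on the right by

$$\big(I+(n-N)\eta^2\mathbf 1\mathbf 1^T\big)^{-1/2}.$$

The resulting columns are orthonormal. The new rows remain positive multiples of $\mathbf 1^T$, so they contribute no zeros. The upper block tends to $Q$ as $\eta\to0$. The $j$th smallest of the numbers $|(Qc)^i|$ is bounded away from zero on the simplex, so the upper block keeps the required property for small $\eta$. □

The next proof combines these vectors with a maximum-type function of the kind used for lower complexity bounds by Nemirovsky and Yudin [11].

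**Theorem 4.4.** *Let $j\ge2$, $n\ge2j-1$ and $\varepsilon>0$. There is a strongly convex $C^\infty$ function $\phi$ on $\Re^n$ such that $m_j(\phi)<\phi(0)$ and Algorithm 1 with $W=I$ satisfies*

$$\phi(0)-\phi(p_{2j-2})\le\varepsilon\,\big[\phi(0)-m_j(\phi)\big].\tag{4.4}$$

*Up to an additive constant, $\phi=\frac12\|F\|^2$ for a $C^\infty$ map $F:\Re^n\to\Re^n$ with exactly one zero.*

*Proof.* Let $N=2j-1$, and let $Q=[q_0,\dots,q_{N-1}]$ be given by Lemma 4.3. If $|T|=j$, the origin is not in the convex hull of the restrictions of the $q_k$ to $T$. By separation there is $a_T\in\Re^T$ with

$$q_k^Ta_T\le-1,\qquad k=0,\dots,N-1.\tag{4.5}$$

On $\Re^N$, with components indexed from $0$, define

$$\chi_0(y)=\max_{0\le k<N}(y^k-k).$$

Let $\chi$ be its convolution with an even $C^\infty$ probability density supported in $[-\frac14,\frac14]^N$. Then $\chi$ is smooth and convex, and $\chi_0\le\chi\le\chi_0+\frac14$. For $\delta>0$, to be chosen below, put

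$$\phi(p)=\chi(Q^Tp)+\tfrac\delta2\|p\|^2.$$

Suppose that $y^k=0$ for all $k\ge i$. On the open cube of half-width $\frac12$ around $y$, each term of $\chi_0$ with $k>i$ is smaller than the term with $k=i$. Hence $\partial\chi(y)/\partial y^k=0$ for $k>i$. In the case $i=0$, the function $\chi_0$ is linear on this cube, so $\phi(0)=0$.

It follows by induction that $L_i\subseteq{\rm span}\{q_0,\dots,q_{i-1}\}$ for every $i\le N$ reached by the algorithm. In particular $q_{N-1}^Tp_{N-1}=0$, and so

$$\phi(p_{2j-2})\ge\chi_0(Q^Tp_{N-1})\ge-(N-1).\tag{4.6}$$

On the other hand, (4.5) gives, for $s>0$,

$$\phi(sa_T)\le-s+\tfrac14+\tfrac\delta2s^2\|a_T\|^2.$$

Take $s=1+(N-1)/\varepsilon$. Choose $\delta$ so that the last term is at most $\frac34$ for all $T$ of size $j$. Then $m_j(\phi)\le-(N-1)/\varepsilon$, which together with (4.6) proves (4.4).

Finally, let $p_*$ be the minimizer of $\phi$, and put

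$$A(p)=2\int_0^1(1-s)\,\nabla^2\phi\big(p_*+s(p-p_*)\big)\,ds,\qquad F(p)=A(p)^{1/2}(p-p_*).$$

Since $A(p)\succeq\delta I$, the map $F$ is smooth and vanishes only at $p_*$. Taylor's formula gives $\frac12\|F(p)\|^2=\phi(p)-\phi(p_*)$. □

Theorems 4.2 and 4.4 show a sharp threshold. After $2j-1$ steps the full decrease $\phi(0)-m_j(\phi)$ is guaranteed, while one step earlier no fixed fraction of it is. The function in Theorem 4.4 is not a quadratic restricted to a box. For that narrower class (4.2) holds, but we do not know whether fewer steps suffice.

## 5. Numerical Examples

We close with two examples that can be checked by hand. First take

$$H=\begin{pmatrix}2&-1&0\\-1&2&-1\\0&-1&2\end{pmatrix},\qquad g=-(1,1,1)^T.$$

Assumption 2 holds, and the minimum of $\psi$ is $-\frac52$. Each single variable gives the value $-\frac14$. The pairs $\{1,2\}$ and $\{2,3\}$ give $-1$, and the pair $\{1,3\}$ gives $-\frac12$. Hence $m_1(\psi)=-\frac14$ and $m_2(\psi)=-\frac12$.

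Table 5.1 shows the path for $W={\rm diag}\{t^3,t,t^2\}$, which is (3.3) for the pivot order $1,3,2$. The condition number of $WH$ tends to infinity with $t$, while the model values approach the bounds of Theorem 3.3.

**Table 5.1:** Model values at the first two vertices, rounded to four decimals.

| | $t=1$ | $t=2$ | $t=10$ | $t=100$ | supremum over all $W$ |
|---|---|---|---|---|---|
| $\psi(p_1)$ | $-2.2500$ | $-0.8167$ | $-0.3083$ | $-0.2551$ | $-0.25$ |
| $\psi(p_2)$ | $-2.5000$ | $-2.3668$ | $-0.7051$ | $-0.5155$ | $-0.5$ |

Second, for $j=2$ and $n=3$ the matrix of Lemma 4.3 is

$$Q=\frac13\begin{pmatrix}2&2&-1\\-1&2&2\\2&-1&2\end{pmatrix}.$$

If $Qc$ has two zero components, then $c$ is a multiple of a row of $Q$. Every row has entries of both signs, so $c$ is not a probability vector. Theorem 4.4 turns this matrix into a smooth strongly convex function of three variables on which two steps of Algorithm 1 are worse than minimization over any pair of variables. By Theorem 3.3, this cannot happen for a strongly convex quadratic under any scaling.
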